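# How Fast Can Sequential Additivity Emerge in Distributionally Robust Ranking and Selection?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust ranking and selection compares $k$ alternatives by their worst-case means over $m$ input distributions. Li, Wan, and Hong (2025) showed that a consistent procedure can eventually confine its sampling to $k+m-1$ of the $km$ scenarios. We ask how long it takes to settle on them. For the existing procedures, the expected settling time is infinite even in standard test configurations. We then characterize, up to a constant factor, all settling guarantees that an additive procedure can give in terms of the optimality gap $\delta$ and the failure probability $e^{-L}$. The criterion is the boundedness of one explicit series. A budget of order $L/\delta^2$ suffices for correct selection, but not for settling. A settling budget $f(L)/\delta^2$ is attainable if and only if $\int^\infty f(L)^{-1/2}dL<\infty$. If any dependence on $\delta$ is allowed, the condition becomes $\int^\infty (Lf(L))^{-1/2}dL<\infty$. In particular, no additive procedure has exponential settling tails uniformly over an indifference zone. One family of procedures attains every feasible guarantee, with an exponentially decaying probability of incorrect selection.

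## 1. Introduction

Ranking and selection (R&S) uses noisy observations to choose the best of finitely many alternatives (Bechhofer 1954). In simulation, the choice also depends on input distributions that are known only approximately. The distributionally robust formulation (DRR&S) of Fan et al. (2020) evaluates each of $k$ alternatives under $m$ plausible distributions and prefers the smallest worst-case mean. There are then $km$ scenarios to simulate.

Most of them turn out to be dispensable. Static analyses concentrate the budget on $k+m-1$ scenarios (Gao et al. 2017, Fan et al. 2020). Li, Wan, and Hong (2025), henceforth LWH, establish a sequential counterpart. Their additive allocation (AA) procedure and its generalization (GAA) are consistent and sample exactly $k+m-1$ scenarios infinitely often, matching a general lower bound. For AA, the probability of incorrect selection (PICS) decays exponentially.

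Sequential additivity is a statement about the limit. A user benefits from it only after the procedure has stopped returning to the other scenarios. We call the time of the last such visit the *settling time*. LWH show that it is finite almost surely, which leaves its size open.

The PICS bound does not control this time. A procedure rules out each inferior alternative through one scenario, which we call its *witness*. The witness may look only slightly worse than the best alternative even when the optimality gap is large. The procedure can then hold the right answer for a long time before finding that the witness must be replaced.

We therefore study two questions. *How quickly do the existing procedures settle* (Question 1)? *Which settling guarantees can any additive procedure give* (Question 2)? A guarantee specifies, for every gap $\delta$ and failure probability $e^{-L}$, a budget that suffices on all instances with gap at least $\delta$. The procedure is told neither $\delta$ nor $L$.

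*Weak witnesses cannot be avoided.* LWH prove that AA and GAA may settle on a witness other than the worst-case scenario. We show that every additive procedure does so: apart from ties, each valid choice of witnesses occurs with positive probability.

*The existing procedures settle slowly.* Suppose some inferior alternative has two valid witnesses. Then the number of observations that AA or GAA spends on abandoned scenarios has a tail of at least $\kappa/n$ for some $\kappa>0$. Its mean is infinite.

*One series decides which guarantees are possible.* We associate a series with each candidate guarantee. If any additive procedure meets the guarantee, the series is at most 47. If the series is bounded, a new procedure meets the guarantee up to a constant factor.

*Settling is harder than selecting.* With the usual dependence $1/\delta^2$, the budget $L^2\log^p(eL)/\delta^2$ is attainable exactly when $p>2$. With arbitrary dependence on $\delta$, the factor $L\log^p(eL)$ is attainable exactly when $p>2$. In between, a dependence $1/\delta^a$ with $a>2$ requires exactly the order $L^{1+2/a}$.

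To our knowledge, settling times have not been studied in DRR&S. Work on the same minimax model bounds stopping times at a given confidence (Garivier et al. 2016, Kaufmann and Koolen 2017) or error probabilities at a given budget (Li, Nguyen, and Jun 2026). Li and Wan (2026) show that tracking rate-optimal allocation ratios can rule out exponential PICS decay. Here PICS can decay exponentially, and the obstruction concerns the allocation itself.

The closest mathematical precedent is Nacu and Peres (2005). They show that a coin-simulation algorithm with exponential running-time tails has an output probability that is analytic in the input bias. Our obstruction is of the same kind: the probability of retaining a witness vanishes on an interval of its means but not everywhere. The integral tests parallel the Denjoy–Carleman and Beurling criteria for quasi-analyticity (see Koosis 1988). We borrow the idea of propagating smallness from that theory, although our proof is probabilistic and also couples instances with different gaps.

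Section 2 formulates the problem, and Section 3 treats AA and GAA. Sections 4 and 5 give the necessary condition and the matching procedure. Section 6 evaluates the criterion, and Section 7 concludes. Proofs are in the E-Companion.

## 2. Problem Formulation and Preliminaries

Fix $k,m\ge2$. Scenario $(i,j)$ produces $\mathcal N(\mu_{ij},1)$ observations, independently within and across scenarios. For a $k\times m$ matrix $x$, let $v_i(x)=\max_jx_{ij}$. Let $\Delta(x)$ be the second smallest of these values minus the smallest. An *instance* is a mean matrix $\mu$ with $\Delta(\mu)>0$, and its best alternative minimizes $v_i(\mu)$. We label that alternative 1 in the analysis. The indifference-zone class is $\Theta_\delta=\{\mu:\Delta(\mu)\ge\delta\}$.

A procedure chooses each scenario using past observations and possibly an independent random seed. After $N$ observations it selects an alternative $\hat b_N$. The sampling rule does not depend on $N$, so there is a single infinite sampling path. Let $n_{ij}(N)$ be the sample sizes, and let $S_\infty=\{(i,j):n_{ij}(\infty)=\infty\}$. The procedure is *consistent* if $\Pr_\mu\{\hat b_N=1\}\to1$ on every instance.

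**Definition 1.** A procedure is *additive* if it is consistent and $|S_\infty|\le k+m-1$ almost surely on every instance. Its *settling time* $\tau$ is the index of the last observation taken outside $S_\infty$, or zero if there is none. Its *waste* $W\le\tau$ is the number of observations taken outside $S_\infty$.

**Definition 2.** A *profile* is a finite function $B(\delta,L)\ge L/\delta^2$ on $(0,1]\times[1,\infty)$ that is nonincreasing in $\delta$ and nondecreasing in $L$. A procedure *settles within* $B$ if
$$
\Pr\nolimits_\mu\{\tau>B(\delta,L)\}\le e^{-L}\qquad\text{for all }\delta\in(0,1],\ L\ge1,\ \mu\in\Theta_\delta. \tag{1}
$$
The profile is *attainable* if some additive procedure settles within $CB$ for a constant $C\ge1$. The constant may depend on $k$, $m$, and $B$.

The floor $L/\delta^2$ is the order of the budget with which equal allocation achieves $\mathrm{PICS}\le e^{-L}$.

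A *certificate* $c$ consists of all $m$ scenarios of a leader $i_0$ and one witness $(i,j_i)$ for each $i\ne i_0$. This is the minimal tree of Knuth and Moore (1975) at depth two. Its *margin* at a matrix $x$ is
$$
M_c(x)=\min_{i\ne i_0}x_{ij_i}-\max_jx_{i_0j}.
$$
It follows directly that
$$
\max_cM_c(x)=\Delta(x),\qquad |M_c(x)-M_c(y)|\le2\|x-y\|_\infty, \tag{2}
$$
where $\|\cdot\|_\infty$ is the largest absolute entry. Our first result describes the possible limits of an arbitrary additive procedure.

**Theorem 1 (Possible Limiting Sets).** *Consider an additive procedure and an instance $\mu$.*

1. *If the second-best alternative is unique, then $S_\infty$ is almost surely a certificate with nonnegative margin at $\mu$.*
2. *If scenarios of different alternatives have different means, then a certificate $c$ satisfies $\Pr_\mu\{S_\infty=c\}>0$ if and only if $M_c(\mu)>0$.*

The proof, in Section EC.1, adapts the finite-sampling transfer argument of LWH. A procedure must accept a weak witness when that witness is the only one. It does so after finitely many observations of the other scenarios, and such observations can also arise when a stronger witness exists.

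## 3. Settling Behavior of the Existing Procedures

AA and GAA first take $n_0\ge1$ observations from every scenario. In each later round, the alternative with the smallest empirical worst-case mean is the leader, and its scenarios are sampled. Every other alternative receives at most one observation, at its empirical worst-case scenario. An alternative that is not the leader in infinitely many rounds receives infinitely many observations. For GAA, the last two properties follow from Assumption 2 of LWH, which we impose.

**Proposition 1 (Infinite Expected Waste).** *Suppose that some non-best alternative has two scenarios with means above $v_1(\mu)$. For AA and every GAA procedure, there is $\kappa>0$ such that*
$$
\Pr\nolimits_\mu\{W>n\}\ge\kappa/n\qquad\text{for all integers }n\ge1.
$$
*Hence $\mathrm E_\mu[W]=\mathrm E_\mu[\tau]=\infty$.*

The proof is in Section EC.2. The hypothesis covers both the slippage and the monotone-means configurations of LWH. It follows that any profile satisfying (1) for these procedures grows at least like $e^L$.

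The cause is the greedy comparison between witnesses. The active witness is sampled until its sample mean falls below the frozen sample mean of a rival. That level may lie very close to the active witness's true mean, and the crossing then takes a long time.

## 4. Limits on the Speed of Settling

### 4.1. A Necessary Condition

Fix a profile $B$ and a margin $\epsilon\in(0,1]$. For $q=0,1,\ldots$, define a gap, a confidence level, and a deadline by
$$
\delta_q=\min\{2^q\epsilon,1\},\qquad L_q=4^q\epsilon^2B(\epsilon,1),\qquad t_q=B(\delta_q,L_q). \tag{3}
$$
We suppress their dependence on $\epsilon$ and note that $L_q\ge4^q$. Define
$$
J(B)=\sup_{0<\epsilon\le1}\ \frac1\epsilon\sum_{q=0}^\infty\sqrt{\frac{L_q}{t_q}}. \tag{4}
$$

**Theorem 2 (Necessary Settling Condition).** *If an additive procedure settles within a profile $B$, then $J(B)\le47$.*

The proof is in Section EC.3, and the idea is as follows. To settle on instances with gap $\epsilon$, a procedure must accept a witness of margin $\epsilon$ after about $B(\epsilon,1)$ observations. In doing so, it overlooks a witness of margin $\delta_q$ with probability roughly $e^{-L_q}$.

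At that confidence level, any decision to replace the accepted witness is due by time $t_q$. With $t_q$ observations, its mean can be resolved only to within $\sqrt{L_q/t_q}$. The main step of the proof shows that these resolutions add across confidence levels. Their sum must fit inside a constant multiple of $\epsilon$.

### 4.2. Limits on the Waste

A single late observation can make $\tau$ large, so one might expect the waste to behave much better. The next result shows that most of the obstruction applies to it too. The proof is also in Section EC.3.

**Proposition 2 (Necessary Waste Conditions).** *Suppose that an additive procedure satisfies (1) with $W$ in place of $\tau$. Then*
$$
\sum_{q=0}^\infty\frac{2^q}{\sqrt{B(1,4^q)}}<\infty, \tag{5}
$$
$$
B\bigl(1,\,10B(\epsilon,1)\bigr)>B(\epsilon,1)/\epsilon^2\qquad\text{for all }\epsilon\in(0,1]. \tag{6}
$$

## 5. A Procedure That Attains the Limits

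### 5.1. The Receding-Guard Allocation Procedure

Section 3 suggests that a witness should not be tested against a frozen level. The receding-guard allocation (RGA) procedure tests its certificate against a threshold that decreases from stage to stage. A certificate that passes one test can then fail the next only if one of the two estimates has a substantial error. This holds whatever its true margin is. The threshold must remain positive, and the series (4) measures the total decrease required.

Let $J=J(B)<\infty$, and set
$$
\beta=\frac1{4(J+1)},\qquad K=\left\lceil 6272\,\beta^{-2}\bigl(1+\log(12km)\bigr)\right\rceil,\qquad \ell_r=2^r\lceil B(1,1)\rceil .
$$
Let $\epsilon_r$ be the smallest $\epsilon\in\{1,\frac12,\frac14,\ldots\}$ with $B(\epsilon,1)\le\ell_r$. Extend (3) by $L_{-1}=L_0/4$ and $t_{-1}=B(\epsilon,1)$. The *guard* is
$$
g(\epsilon,\ell)=\beta\sum_{q=-1}^\infty\sqrt{\frac{L_q}{t_q}}\ \min\left\{1,\left(\frac{t_q}{\ell}\right)^{1/4}\right\}. \tag{7}
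$$
Since $\sqrt{L_{-1}/t_{-1}}=\epsilon/2$, we have $0<g(\epsilon,\ell)\le\epsilon/4$.

**Procedure 1 (RGA).** In stage $r$, *measuring* a scenario means taking $K\ell_r$ fresh observations and recording their average $Y^r_{ij}$.

1. In stage 0, measure all scenarios. Adopt a certificate $c$ maximizing $M_c(Y^0)$, and set $r_0=0$.
2. In each stage $r=1,2,\ldots$, measure the $k+m-1$ scenarios of $c$.
   - If $M_c(Y^r)\ge g(\epsilon_{r_0},\ell_r)$, the certificate *passes* and is kept.
   - Otherwise it *fails*. Measure the remaining scenarios, adopt a certificate $c$ maximizing $M_c(Y^r)$, and set $r_0=r$.
3. When the budget runs out, select the leader of the certificate held at the end of the last completed stage. Select arbitrarily if stage 0 is incomplete.

### 5.2. Properties of the Procedure

**Theorem 3 (Settling and PICS of RGA).** *If $J(B)<\infty$, then RGA is additive and settles within $4kmKB$. On every instance and for all $N\ge kmK\ell_0$,*
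$$
\mathrm{PICS}\le2km\exp\left(-\frac{N\Delta(\mu)^2}{16km}\right).
$$

The proof is in Section EC.4. For example, $B(\delta,L)=L^3/\delta^2$ has $J(B)=2$. Integrating the resulting tail bound gives $\mathrm E_\mu[\tau]=O(km\log(km)/\delta^2)$ uniformly on $\Theta_\delta$, in contrast to Proposition 1. The constants are large and have not been optimized. The purpose of RGA is to establish attainability.

## 6. The Attainable Budgets

Applying Theorems 2 and 3 to multiples of $B$ answers Question 2.

**Theorem 4 (Characterization).** *A profile $B$ is attainable if and only if $J(CB)<\infty$ for some $C\ge1$.*

For product profiles, the criterion can be evaluated explicitly. The calculations are in Section EC.5.

**Theorem 5 (Gap–Confidence Trade-Off).** *Let $f$ be nondecreasing on $[1,\infty)$ with $f(L)\ge L$.*

1. *The profile $f(L)/\delta^2$ is attainable if and only if*
$$\int_1^\infty\frac{dL}{\sqrt{f(L)}}<\infty.$$
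2. *For $a>2$, the profile $f(L)/\delta^a$ is attainable if and only if $\inf_{L\ge1}f(L)/L^{1+2/a}>0$.*
3. *Some profile of the form $u(\delta)f(L)$ is attainable if and only if*
$$\int_1^\infty\frac{dL}{\sqrt{Lf(L)}}<\infty.$$

Part 3 says that, at a fixed gap, worst-case settling tails of the form $\exp(-\kappa n/\log^pn)$ are possible exactly when $p>2$. Thus the same procedure can have an exponentially small PICS on $\Theta_\delta$ while its probability of not having settled necessarily decays more slowly.

Part 1 gives the additional cost of settling on the natural scale $1/\delta^2$ for all gaps at once. Its condition is that of Part 3 with $f(L)$ replaced by $f(L)/L$. The cost is therefore exactly one more factor of $L$.

## 7. Conclusion

Sequential additivity emerges more slowly than correct selection. For the existing greedy procedures, the delay can have infinite mean. A receding guard reduces it to any profile allowed by the series (4), and no additive procedure can do better.

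Three questions remain. First, our guarantees are uniform over $\Theta_\delta$, and we have not characterized the best tail at a single instance. Second, Parts 2 and 3 of Theorem 5 also hold for the waste, by the same proof, but Part 1 is unresolved for it. There, (6) requires $f$ to grow at least like $L^2$, while RGA achieves $L^2\log^p(eL)$ for $p>2$. Finally, a practical version of RGA would need smaller constants and should reuse observations across stages.

---

# E-Companion

## EC.1. Technical Supplement to Section 2

### EC.1.1. Preliminaries

We realize a procedure using its seed and one infinite stream of observations per scenario. This defines $\Pr_\mu$ for every matrix $\mu$, whether or not it is an instance. For real $t$, "the first $t$ observations" means the first $\lfloor t\rfloor$. For an event $A$, write
$$
h_\mu(A)=\sqrt{-\log\Pr\nolimits_\mu(A)}\in[0,\infty].
$$
We use the following standard change-of-measure inequality.

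**Lemma 1 (Mean Shift).** *Suppose that, for every scenario $s$ with $\mu_s\ne\nu_s$, the event $A$ depends on stream $s$ only through its first $n_s<\infty$ observations. Let $D^2=\frac12\sum_sn_s(\mu_s-\nu_s)^2$, summed over these scenarios. Then $h_\nu(A)\ge h_\mu(A)-D$. The same holds with $\mu$ and $\nu$ exchanged.*

*Proof.* Let $\mathcal R$ be the likelihood ratio of $\nu$ to $\mu$ for these finitely many observations. Then $\Pr_\nu(A)=\mathrm E_\mu[\mathcal R\mathbf 1_A]$, which settles the case $h:=h_\mu(A)=\infty$. The cases $D=0$ and $h\le D$ are immediate.

Otherwise, take $p=h/D>1$. Since $\mathrm E_\mu[\mathcal R^p]\le e^{p(p-1)D^2}$, Hölder's inequality gives
$$
-\log\Pr\nolimits_\nu(A)\ge(1-1/p)h^2-(p-1)D^2=(h-D)^2.\qquad\square
$$

### EC.1.2. Proof of Theorem 1

Suppose that $\Pr_\mu\{S_\infty=S\}>0$, and let $\nu$ agree with $\mu$ on $S$. For some finite $w$, the event
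$$
F=\{S_\infty=S,\ n_s(\infty)\le w\text{ for all }s\notin S\}
$$
has positive probability under $\mu$. Both $F$ and $F\cap\{\hat b_N=1\}$ depend on the streams outside $S$ only through their first $w$ observations. Consistency gives $\Pr_\mu(F\cap\{\hat b_N=1\})\to\Pr_\mu(F)$. By Lemma 1,
$$
\Pr\nolimits_\nu\{S_\infty=S\}>0,\qquad\liminf_{N\to\infty}\Pr\nolimits_\nu\{\hat b_N=1\}>0. \tag{EC.1}
$$
By consistency, $\nu$ therefore cannot have a unique best alternative other than 1.

*Part 1.* If $(1,j)\notin S$, raising its mean above all others makes the second-best alternative uniquely best. This is impossible, so $S$ contains all scenarios of alternative 1.

Next fix $i\ne1$, and suppose that $S$ contains no scenario of $i$ with mean at least $v_1(\mu)$. Setting the means of $i$ outside $S$ below $v_1(\mu)$ makes $i$ uniquely best, which is again impossible. Thus $S$ contains a certificate with nonnegative margin. Since $|S|\le k+m-1$, it equals that certificate.

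*Part 2.* No margin is zero, so necessity follows from Part 1. Conversely, let $M_c(\mu)>0$. Choose $\mu'$ equal to $\mu$ on $c$ and below $v_1(\mu)$ elsewhere. Its best and second-best alternatives are unique, and $c$ is its only certificate with nonnegative margin. Part 1 gives $\Pr_{\mu'}\{S_\infty=c\}=1$. Applying (EC.1) from $\mu'$ to $\mu$ completes the proof. $\square$

## EC.2. Technical Supplement to Section 3

### EC.2.1. Preliminaries

Let $V_r$ be the sum of $r$ independent standard normal variables, and let $T=\min\{r\ge1:V_r\le0\}$. The formulas of Sparre Andersen and Spitzer (Feller 1971, Section XII.7) give the equalities in
$$
\Pr\{T>n\}=\binom{2n}{n}4^{-n}\ge\frac1{2\sqrt n}, \tag{EC.2}
$$
$$
\Pr\{V_r>-ry\ \ \forall r\ge1\}=\exp\Bigl(-\sum_{r\ge1}\frac{\Phi(-y\sqrt r)}r\Bigr)\ge\sqrt{1-e^{-y^2/2}},\quad y>0. \tag{EC.3}
$$
The last inequality uses $\Phi(-z)\le\frac12e^{-z^2/2}$ for $z\ge0$.

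Optional stopping gives $\mathrm E[V_n;T>n]=\mathrm E[-V_T;T\le n]$. This is at most 1, because a standard normal variable $\xi$ satisfies $\mathrm E[\xi-z\mid\xi\ge z]\le\sqrt{2/\pi}$ for $z\ge0$. Markov's inequality and (EC.2) then give $\Pr\{T>n,\ V_n\le4\sqrt n\}\ge1/(4\sqrt n)$. By independence of the next $n$ increments,
$$
\Pr\{T>n,\ V_{2n}<-2\sqrt n\}\ge\frac{\Phi(-6)}{4\sqrt n}. \tag{EC.4}
$$

### EC.2.2. Proof of Proposition 1

As in Li, Fan, and Hong (2025) and LWH, we analyze greedy sampling through the minimum of a sample-mean process. Write $\bar X_{ij}(r)$ for the mean of the first $r$ observations of $(i,j)$. Relabel the scenarios and choose $\gamma$ so that $\mu_{i1}\ge\mu_{i2}>\gamma>v_1(\mu)$.

Take $n\ge n_0$ large enough that $x=n^{-1/2}<\mu_{i2}-\gamma$. Set $Z=\inf_{r\ge n_0}\bar X_{i1}(r)$, and consider the independent events
$$
\begin{aligned}
F_0&=\{\bar X_{1j}(r)<\gamma\ \ \forall j,r\}\cap\{\bar X_{ij}(n_0)<\gamma\ \ \forall j\ge3\},\\
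F_1&=\{\mu_{i2}-x\le Z<\mu_{i2}\},\\
F_2&=\{\bar X_{i2}(r)>\mu_{i2}\ \ \forall r\le n\}\cap\{\bar X_{i2}(2n)<\mu_{i2}-x\}.
\end{aligned}
$$
By (EC.3), $\Pr(F_0)$ is a positive constant. By (EC.4), $\Pr(F_2)\ge\Phi(-6)x/4$. We also have $\Pr(F_1)\ge\kappa'x$ for a constant $\kappa'>0$, as follows.

- If $\mu_{i1}=\mu_{i2}$, then $Z<\mu_{i2}$ almost surely by the law of the iterated logarithm. Hence (EC.3) gives $\Pr(F_1)\ge x/2$.
- If $\mu_{i1}>\mu_{i2}$, require $\bar X_{i1}(n_0)\in[\mu_{i2}-x,\mu_{i2})$, which has probability at least a constant times $x$. Independently, require all running averages of the subsequent observations to exceed $\mu_{i2}$. This has positive probability by (EC.3). Together, the two requirements give $Z=\bar X_{i1}(n_0)$.

On $F_0\cap F_1\cap F_2$, the sample mean of $(i,1)$ is always at least $Z>\gamma$. Therefore $i$ is never the leader, and its scenarios $j\ge3$ are never sampled again. Scenario $(i,2)$ cannot be sampled at count $2n$, because $\bar X_{i2}(2n)<Z$. Thus $n_{i2}(\infty)\le2n$, and $(i,1)$ is sampled infinitely often.

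Since $Z<\mu_{i1}=\lim_r\bar X_{i1}(r)$, the infimum $Z$ is attained. Scenario $(i,1)$ is eventually sampled at a count attaining it. At that moment, the sample mean of $(i,2)$ is at most $Z<\mu_{i2}$, so its count exceeds $n$. Hence $W>n$.

This proves $\Pr\{W>n\}\ge\kappa/n$ for all large $n$. Decreasing $\kappa$ covers the remaining values. $\square$

## EC.3. Technical Supplement to Section 4

### EC.3.1. Preliminaries

The next lemma shows that resolutions at different confidence levels add.

**Lemma 2 (Propagation of Smallness).** *Let the mean $\theta$ of one scenario $s$ vary in $[\theta_0,\theta_1]$, with all other means fixed. Let $A$ be an event with $\Pr_{\theta_0}(A)=0$. For each $q\ge q_0$, let $A_q\supseteq A$ depend on stream $s$ only through its first $t_q\ge1$ observations. Suppose that*
$$
h_\theta(A_q\setminus A)\ge z_q\quad\text{for all }\theta\in[\theta_0,\theta_1],
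$$
*where $z_{q_0}\ge8$ and $z_{q+1}=2z_q$. If $h_{\theta_1}(A)<z_{q_0}/2$, then*
$$
\sum_{q\ge q_0}\frac{z_q}{\sqrt{t_q}}\le2(\theta_1-\theta_0).
$$

*Proof.* Suppose that $h_\theta(A)\ge z_q$ at some $\theta\in[\theta_0,\theta_1]$. Then $\Pr_\theta(A_q)\le2e^{-z_q^2}$, so $h_\theta(A_q)\ge z_q-1$. Whenever $|\theta'-\theta|\le z_q/(2\sqrt{t_q})$, Lemma 1 gives
$$
h_{\theta'}(A)\ge h_{\theta'}(A_q)\ge z_q-1-z_q/\sqrt8\ge z_q/2. \tag{EC.5}
$$

Now suppose that the partial sum through some $Q$ exceeds $2(\theta_1-\theta_0)$. Start at $\theta_0$, where $h_{\theta_0}(A)=\infty$. For $q=Q,Q-1,\ldots,q_0$, move right by $z_q/(2\sqrt{t_q})$, truncating the move at $\theta_1$. Since $z_q/2=z_{q-1}$, each application of (EC.5) supplies the hypothesis of the next. The moves end at $\theta_1$ and give $h_{\theta_1}(A)\ge z_{q_0}/2$, a contradiction. $\square$

We apply the lemma to the following matrices $\mu(\theta,\lambda)$. All means of alternative 1 are zero. Alternative 2 has $\mu_{21}=\lambda$, $\mu_{22}=\theta$, and $\mu_{2j}=-1$ for $j\ge3$. All means of alternative $i\ge3$ equal $i$. We write $\Pr_{\theta,\lambda}$ and $h_{\theta,\lambda}$ accordingly.

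If $0<\max\{\theta,\lambda\}\le1$, this is an instance with gap $\max\{\theta,\lambda\}$ and a unique second-best alternative. By Theorem 1, almost surely,
$$
S_\infty\text{ contains exactly one scenario of alternative 2, and its mean is nonnegative.} \tag{EC.6}
$$

### EC.3.2. Proof of Theorem 2

Fix $\epsilon\in(0,1]$, put $w=B(\epsilon,1)$, and use the notation (3). Define
$$
\begin{aligned}
A&=\{n_{22}(\infty)=\infty,\ n_{21}(\infty)\le w\},\\
A_q&=\{n_{22}(N)>t_q\text{ and }n_{21}(N)\le w\text{ for some }N\}.
\end{aligned}
$$
Then $A\subseteq A_q$. The decision to take an observation precedes its value. Hence both events depend on stream $(2,1)$ only through its first $w$ observations, and $A_q$ depends on stream $(2,2)$ only through its first $t_q$.

We verify the hypotheses of Lemma 2 along the segment $\mu(\theta,-\epsilon)$, $\theta\in[-\epsilon,\epsilon]$.

*Left endpoint.* By (EC.6), $\Pr_{-\epsilon,1}(A)=0$. Shifting the mean of $(2,1)$ by Lemma 1 gives $\Pr_{-\epsilon,-\epsilon}(A)=0$.

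*Right endpoint.* The instance $\mu(\epsilon,-\epsilon)$ has gap $\epsilon$. By (EC.6), $(2,2)\in S_\infty$ and $(2,1)\notin S_\infty$, so $n_{21}(\infty)\le\tau$. Applying (1) with $L=1$ gives $\Pr_{\epsilon,-\epsilon}(A)\ge1-e^{-1}$. Thus $h_{\epsilon,-\epsilon}(A)<1$.

*Approximation errors.* Fix $\theta\in[-\epsilon,\epsilon]$ and $q\ge5$. The instance $\mu(\theta,\delta_q)$ has gap $\delta_q$. Under it, $A_q\setminus A$ implies $\tau>t_q$ almost surely, for the following reasons.

- If $(2,2)\notin S_\infty$, then $\tau\ge n_{22}(\infty)>t_q$.
- If $(2,2)\in S_\infty$, then $(2,1)\notin S_\infty$ by (EC.6). Also $n_{21}(\infty)>w$, because $A$ fails. Thus $(2,1)$ is sampled after the time $N>t_q$ appearing in $A_q$.

Consequently, (1) gives $h_{\theta,\delta_q}(A_q\setminus A)\ge\sqrt{L_q}$. Shift the mean of $(2,1)$ from $\delta_q$ to $-\epsilon$. The cost in Lemma 1 is at most
$$
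(2^q+1)\epsilon\sqrt{w/2}\le\frac{33}{32\sqrt2}\sqrt{L_q}\le\frac34\sqrt{L_q}.
$$
Therefore $h_{\theta,-\epsilon}(A_q\setminus A)\ge z_q:=\sqrt{L_q}/4$.

We have $z_5\ge8$ and $z_{q+1}=2z_q$. Lemma 2 now yields
$$
\sum_{q\ge5}\sqrt{L_q/t_q}\le16\epsilon.
$$
For $q\le4$, the bound $t_q\ge L_q/\delta_q^2$ gives $\sqrt{L_q/t_q}\le2^q\epsilon$. These five terms contribute at most $31\epsilon$. Hence $J(B)\le47$. $\square$

### EC.3.3. Proof of Proposition 2

For (5), use the segment $\mu(\theta,1)$, $\theta\in[-1,1]$, which lies in $\Theta_1$. Set
$$
t_q=B(1,4^q),\quad z_q=2^q,\quad A=\{n_{22}(\infty)=\infty\},\quad A_q=\{n_{22}(\infty)>t_q\}.
$$
Since $A_q\setminus A\subseteq\{W>t_q\}$, we have $h_{\theta,1}(A_q\setminus A)\ge z_q$. By (EC.6), $\Pr_{-1,1}(A)=0$. By Part 2 of Theorem 1, $\Pr_{1,1}(A)>0$. Lemma 2 therefore applies for a sufficiently large $q_0$ and proves (5).

For (6), put $w=B(\epsilon,1)$ and $t=w/\epsilon^2$. Let $F$ be the event that $n_{22}(N)>t$ and $n_{21}(N)\le w$ for some $N$. Under $\mu(\epsilon,-\epsilon)$, (EC.6) gives $n_{22}(\infty)=\infty$ and $n_{21}(\infty)\le W$. Hence $h_{\epsilon,-\epsilon}(F)<1$.

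Shifting both means to $\mu(-\epsilon,1)$ costs $D^2\le\frac12(4\epsilon^2t+4w)=4w$. Thus $h_{-\epsilon,1}(F)\le1+2\sqrt w\le3\sqrt w$. Under this last instance, $(2,2)\notin S_\infty$, so $F$ implies $W>t$. It follows that
$$
\Pr\nolimits_{-\epsilon,1}\{W>t\}\ge e^{-9w}>e^{-10w}.
$$
Since the instance has gap 1, we must have $B(1,10w)>t$. $\square$

## EC.4. Technical Supplement to Section 5

*Proof of Theorem 3.* Generate the full matrix $Y^r$ of batch means for every stage, including the entries that RGA does not measure. Its error $\eta_r=\|Y^r-\mu\|_\infty$ satisfies
$$
\Pr\{\eta_r>y\}\le2km\exp(-K\ell_ry^2/2). \tag{EC.7}
$$

Fix $\delta\in(0,1]$, $L\ge1$, and $\mu\in\Theta_\delta$. Call stage $r$ *safe* if $\epsilon_r\le2\delta$ and $\ell_r\ge L/(4\delta^2)$. Every stage after a safe stage is safe.

Let $R$ be the first stage with $\ell_R\ge B(\delta,L)$. Then $\ell_R\le2B(\delta,L)$, including when $R=0$. Stage $R$ is safe. Indeed, $\ell_R\ge L/\delta^2$, and the power of two $\epsilon\in[\delta,2\delta)$ satisfies $B(\epsilon,1)\le B(\delta,L)\le\ell_R$.

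*Step 1: A good event.* For $r\ge R$, set
$$
y_r=\frac\beta{56}\,2^{(r-R)/4}\sqrt{L/\ell_r}.
$$
Let $G$ be the event that $\eta_r\le\delta/12$ at every safe stage and $\max\{\eta_r,\eta_{r+1}\}\le y_r$ for every $r\ge R$. Put $\Lambda=1+\log(12km)>3$. By (EC.7), the choice of $K$, and $2^{l/2}\ge1+l/3$,
$$
\begin{aligned}
\Pr(G^c)&\le\sum_{l\ge0}\Bigl[2km\,e^{-KL2^l/1152}+4km\,e^{-K\beta^2L2^{l/2}/6272}\Bigr]\\
&\le6km\sum_{l\ge0}e^{-\Lambda L(1+l/3)}\le12km\,e^{-\Lambda L}\le e^{-L}.
\end{aligned}
$$

We show that, on $G$, no certificate fails after stage $R$. Fix $r\ge R$. Let $c$ be the certificate held at the end of stage $r$, let $r_0\le r$ be its adoption stage, and put $\epsilon=\epsilon_{r_0}$.

*Step 2: Adoption at a safe stage.* Suppose that $r_0$ is safe. By (2), $M_c(Y^{r_0})=\Delta(Y^{r_0})\ge\delta-2\eta_{r_0}$. Hence
$$
M_c(Y^{r+1})\ge\delta-4\eta_{r_0}-2\eta_{r+1}\ge\delta/2\ge\epsilon/4\ge g(\epsilon,\ell_{r+1}).
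$$
The certificate passes at stage $r+1$.

*Step 3: Adoption at an unsafe stage.* Now suppose that $r_0$ is not safe. Then $r_0<R\le r$, so $c$ passed at stage $r$. We claim that, in the sequences (3) for this $\epsilon$, some $q\ge-1$ satisfies
$$
L\le4L_q\qquad\text{and}\qquad t_q\le\ell_R. \tag{EC.8}
$$
Write $w=B(\epsilon,1)\le\ell_{r_0}$. If $L<L_0$, then $q=-1$ works. Otherwise choose $q\ge0$ with $L_q\le L<4L_q$. Because $r_0$ is unsafe, either $\epsilon>2\delta$ or $\ell_{r_0}<L/(4\delta^2)$. In the second case,
$$
4^q\epsilon^2=L_q/w>L/(4\ell_{r_0})>\delta^2.
$$
In both cases $\delta_q\ge\delta$. Monotonicity gives $t_q=B(\delta_q,L_q)\le B(\delta,L)\le\ell_R$, proving (EC.8).

Every term in (7) is nonincreasing in $\ell$. Keeping only term $q$ and using $1-2^{-1/4}>1/7$, we obtain
$$
g(\epsilon,\ell_r)-g(\epsilon,\ell_{r+1})\ge\frac\beta7\sqrt{\frac{L_q}{\ell_r}}\left(\frac{\ell_r}{t_q}\right)^{1/4}\ge4y_r.
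$$
Therefore
$$
M_c(Y^{r+1})\ge M_c(Y^r)-2\eta_r-2\eta_{r+1}\ge g(\epsilon,\ell_r)-4y_r\ge g(\epsilon,\ell_{r+1}).
$$
The certificate again passes.

*Step 4: Settling.* On $G$, every stage after $R$ samples the same certificate. Thus $S_\infty$ equals that certificate, and
$$
\tau\le kmK\sum_{r\le R}\ell_r\le2kmK\ell_R\le4kmKB(\delta,L).
$$
Every instance belongs to some $\Theta_\delta$. Letting $L\to\infty$ shows that $|S_\infty|=k+m-1$ almost surely.

*Step 5: PICS.* The certificate held at the end of stage $r$ always has $M_c(Y^r)\ge0$. If its leader is $i\ne1$, then $Y^r_{1j}\ge Y^r_{ij^*}$ for some $j$, where $j^*$ is a fixed true worst-case scenario of $i$. By a union bound, this has probability at most $km\exp(-K\ell_r\Delta(\mu)^2/4)$.

If $r$ is the last completed stage at budget $N\ge kmK\ell_0$, then
$$
N<kmK\sum_{l\le r+1}\ell_l<4kmK\ell_r.
$$
Put $y=N\Delta(\mu)^2/(16km)$. Summing over all stages satisfying this inequality gives $\mathrm{PICS}\le km\sum_{l\ge0}e^{-2^ly}$. This is at most $2km\,e^{-y}$ when $e^{-y}\le1/2$, and the claimed bound is trivial otherwise. In particular, RGA is consistent, and hence additive. $\square$

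## EC.5. Technical Supplement to Section 6

*Proof of Theorem 5.*

*Part 1.* Let $B=Cf(L)/\delta^2$ with $C\ge1$, and put $\kappa=Cf(1)$. Then $L_q=\kappa4^q$ and
$$
\frac1\epsilon\sqrt{\frac{L_q}{t_q}}=\min\{2^q,1/\epsilon\}\,2^q\sqrt{\frac{f(1)}{f(\kappa4^q)}}.
$$
Monotone convergence as $\epsilon\downarrow0$ gives $J(B)=\sqrt{f(1)}\sum_q4^q/\sqrt{f(\kappa4^q)}$. By Cauchy condensation, this is finite if and only if $\int_1^\infty f(L)^{-1/2}dL<\infty$, regardless of $C$. Apply Theorem 4.

*Part 2.* Suppose that a procedure settles within $Cf(L)/\delta^a$, and put $\kappa=Cf(1)$. Since $W\le\tau$, (6) applies. With $w=\kappa\epsilon^{-a}$, it gives $Cf(10w)>w(w/\kappa)^{2/a}$ for every $w\ge\kappa$. This proves necessity.

For sufficiency, it is enough to treat $B=L^{1+2/a}/\delta^a$. With $x=2^q\epsilon$, we have $L_q=x^2\epsilon^{-a}$ and
$$
\frac1\epsilon\sqrt{\frac{L_q}{t_q}}=\min\{x^{a/2-2/a},\,x^{-2/a}\}.
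$$
Since $a/2>2/a$, these terms decay geometrically on both sides of $x=1$. Their sum is bounded uniformly in $\epsilon$, and Theorem 3 applies.

*Part 3.* If $u(\delta)f(L)$ is attainable, (5) gives $\sum_q2^q/\sqrt{f(4^q)}<\infty$. By condensation, this is the stated integral condition.

Conversely, suppose that the integral is finite. Let $\rho(\delta)$ be the smallest $\rho\ge1$ with $\int_\rho^\infty(Lf(L))^{-1/2}dL\le\delta$. Then $B=4\rho(\delta)f(L)/\delta^2$ is a profile with $L_0\ge4\rho(\epsilon)$ and $t_q\ge f(L_q)$. Monotonicity of $f$ yields
$$
\sum_{q\ge0}\sqrt{\frac{L_q}{t_q}}\le\sum_{q\ge0}\int_{L_q/4}^{L_q}\frac{dL}{\sqrt{Lf(L)}}\le\int_{\rho(\epsilon)}^\infty\frac{dL}{\sqrt{Lf(L)}}\le\epsilon.
$$
Thus $J(B)\le1$, and Theorem 3 completes the proof. $\square$
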